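# A short proof of the optimality and complexity theorems for GlobalMIT⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The GlobalMIT⁺ algorithm of Vinh, Chetty, Coppel and Wangikar learns an optimal dynamic Bayesian network of order $d$ under the mutual information test (MIT) score. It applies when all edges point forward in time and all $n$ variables have $k$ states. Their main theorem bounds the search for one parent set by $O((nd)^{\log_k N})$, where $N$ is the effective sample size and the exponent is a large-sample approximation.

**Results:** We prove optimality and the time bound from two elementary inequalities and the weak law of large numbers. Fix $k$ and the significance level, let $N$ be sufficiently large, and let $nd\ge k$. The time per variable, including all score evaluations, is $O((nd)^{\lfloor\log_k N\rfloor})$ for $k\ge4$ and $O((nd)^{\lceil\log_k N\rceil})$ for $k=2,3$. An example shows that the rounding cannot be omitted when $k=2,3$.

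**Conclusions:** For large samples, the theorem needs no comparison of a chi-square quantile with its mean beyond the law of large numbers, and it holds at every significance level.

## Background

Vinh et al. [1], extending their first-order result [2], showed that a dynamic Bayesian network (DBN) with only inter time slice edges can be learned exactly under the MIT score of de Campos [3]. Their algorithm tries parent sets in order of size. It stops when the penalty alone is at least the best score found so far.

This pruning principle is older. Suzuki [4] used it for the minimum description length (MDL) score. Tian [5] compared the penalty with the score of the empty set to obtain a logarithmic search depth, sharpening a bound of Bouckaert [6]. Dojer [7] gave the abstract framework on which [1] is built, and [8,9] contain related bounds for the Bayesian information criterion. We use both the pruning principle and the comparison with the empty set, and claim neither as new.

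What is specific to MIT is that its penalty is a sum of chi-square quantiles. The only earlier analysis of this case that we know is that of [1,2]. In [1], three propositions fit the score into Dojer's framework, and an implicit depth $p^*$ is introduced for several versions of the score. This depth is estimated by replacing each quantile with the corresponding mean. The replacement is justified only informally. It is valid at the significance levels used in [1], but not at all levels, and it needs a proof of its own.

This paper makes three contributions:

1. We treat all versions of the score at once, with two inequalities in place of the framework and its propositions.
2. We replace $p^*$ and the quantile–mean inequality by the law of large numbers. This gives a short, complete proof that also accounts for the cost of scoring.
3. Separately from that proof, we show that the exponent is sharp and give an explicit version for small samples.

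## Methods

### Preliminaries

Let $X_1,\dots,X_n$ be variables with $k\ge2$ states each. In a DBN of order $d$, the parents of $X_i[t]$ may be any subset of

$$V=\{X_j[t-\delta]:1\le j\le n,\ 1\le\delta\le d\},\qquad m:=|V|=nd.$$

All edges point forward in time, so the $n$ parent sets can be chosen independently.

After alignment, the data form a table with $N$ rows, one for each time point having $d$ predecessors in its series. This number is called $N_e$ in [1]. Entropy $H$ and mutual information $I$ are computed from the table, with natural logarithms.

Arithmetic operations and evaluations of logarithms and quantiles have unit cost. For fixed $k$, the mutual information between one column and $p\ge1$ others can be computed in time $O(pN)$, by radix sorting the rows and counting repetitions.

### The MIT scoring metric

Fix $\alpha\in(0,1)$, and define the quantile $\chi_{\alpha,l}>0$ by $\Pr(\chi^2_l\le\chi_{\alpha,l})=\alpha$. The penalty for $p$ parents is the increasing function

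$$u(p)=\sum_{j=1}^{p}\chi_{\alpha,\,(k-1)^2k^{j-1}},\qquad u(0)=0.$$

A network with parent sets $P_1,\dots,P_n$ is optimal if it maximizes

$$\sum_{i=1}^n\bigl(2N\,I(X_i[t];P_i)-u(|P_i|)\bigr).$$

Fix a target $X=X_i[t]$, and let $B$ be any one of the three numbers

$$I(X;V)\le H(X)\le\ln k.$$

Maximizing the target's summand is equivalent to minimizing

$$s(P)=2N\bigl(B-I(X;P)\bigr)+u(|P|),\qquad P\subseteq V.$$

The three choices of $B$ give the three versions of the score in [1]. Since $I(X;P)\le B\le\ln k$, we have

$$s(P)\ge u(|P|),\qquad s(\emptyset)\le 2N\ln k. \tag{1}$$

### The algorithm and its optimality

**Algorithm 1** (GlobalMIT⁺ [1], for one target)

1. Set $\mathrm{Pa}:=\emptyset$.
2. For $p=1,\dots,m$:
   - If $u(p)\ge s(\mathrm{Pa})$, go to step 3.
   - Score all subsets of $V$ of size $p$. If the lowest score is below $s(\mathrm{Pa})$, replace $\mathrm{Pa}$ by a subset attaining it.
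3. Return $\mathrm{Pa}$.

**Theorem 1.** *For variables with $k$ states each and any $\alpha\in(0,1)$, running Algorithm 1 on every target yields an MIT-optimal network among the DBNs of order $d$ with only inter time slice edges.*

*Proof.* The returned set is best among those scored. If a set $P$ was not scored, the algorithm stopped at some $p\le|P|$. Then (1) gives $s(P)\ge u(p)\ge s(\mathrm{Pa})$. So every summand of the network score is maximized. ∎

### Complexity analysis

Put

$$\theta=\frac{2\ln k}{k-1}.$$

This number decreases with $k$. It equals $1.386\ldots$ for $k=2$, $1.098\ldots$ for $k=3$, and $0.924\ldots$ for $k=4$.

**Theorem 2.** *Fix $k\ge2$, $\alpha\in(0,1)$ and $c>\theta$. Let $N$ be sufficiently large in terms of these constants, let $nd\ge k$, and put $q=\lfloor\log_k(cN)\rfloor$. On every data set, Algorithm 1 scores only sets of size at most $q$ and takes time $O((nd)^q)$. The implied constant depends only on $k$ and $c$.*

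*In particular, the time is $O((nd)^{\lfloor\log_kN\rfloor})$ for $k\ge4$ and $O((nd)^{\lceil\log_kN\rceil})$ for $k=2,3$.*

*Proof.* A $\chi^2_l$ variable is a sum of $l$ independent, identically distributed variables of mean 1. By the weak law of large numbers, $\chi^2_l/l\to1$ in probability, so $\chi_{\alpha,l}/l\to1$. Summing gives

$$u(p)\sim\sum_{j=1}^p(k-1)^2k^{j-1}\sim(k-1)k^p\qquad(p\to\infty). \tag{2}$$

Since $k^{q+1}>cN$ and $(k-1)c>2\ln k$, it follows from (2) and (1) that, for all large $N$,

$$u(q+1)\ge2N\ln k\ge s(\emptyset).$$

The value $s(\mathrm{Pa})$ starts at $s(\emptyset)$ and never increases. Hence the algorithm stops before scoring any set of size $q+1$.

There are at most $m^p/p!$ sets of size $p$, each scored in time $O(pN)$. Using $N<k^{q+1}/c$, and $k^qm^p\le k^pm^q$ for $p\le q$, the total cost is at most a constant times

$$\sum_{p=1}^q\frac{m^p}{p!}\,pN\ \le\ \frac kc\,m^q\sum_{p\ge1}\frac{k^p}{(p-1)!}\ =\ \frac{k^2e^k}{c}\,m^q. \tag{3}$$

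The term $p=1$ also covers the $O(mN)$ cost of computing $B$. For the last assertion, take $c=1$ when $k\ge4$, and $c=3/2<k$ when $k=2,3$. ∎

Theorems 1 and 2 recover the two theorems of [1]. As in that paper, the time refers to one call of the algorithm, and a network requires $n$ independent calls.

The exponent $\log_kN$ in [1] is an approximation to the explicit estimate $\hat p=\lceil\log_k(\theta N+1)\rceil$, and the argument there counts $O((nd)^{\hat p})$ parent sets. Our exponent is never larger than $\hat p$ when $c\le k\theta$, as is the case for both choices above. Indeed, $q\le\log_k(\theta N)+1<\hat p+1$.

The condition $nd\ge k$ serves only to absorb the cost of reading the data. If $nd<k$, there are fewer than $2^k$ parent sets and the time is $O(N)$.

## Results and discussion

The following two complements are not used in the proofs above.

### Sharpness of the exponent

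For $k\ge4$, Theorem 2 gives the bound $O((nd)^{\log_kN})$ exactly as it is printed in [1]. For $k=2,3$, that exponent has to be read as an approximation. Taking $c=1$ below shows that its literal reading is false for Algorithm 1.

**Proposition 1.** *Fix $k\ge2$, $\alpha\in(0,1)$ and $0<c<\theta$, and let $d=1$. There are arbitrarily large $N$ for which, with each choice of $B$, the worst-case number of sets scored by Algorithm 1 is not $O(n^{\log_k(cN)})$ as $n\to\infty$.*

*Proof.* For large $p$, let $N$ be the largest multiple of $k^2$ with $cN<k^p$. Then $p=O(\ln N)$, and (2) gives $u(p)\sim(c/\theta)\,2N\ln k$. So for all large $p$,

$$u(p)<2N\ln k-2p(1+\ln N). \tag{4}$$

Take one time series of length $N+1$ with $n>N$ variables. Let the target $X_1$ repeat a de Bruijn cycle of length $k^2$, in which each ordered pair of states occurs once consecutively. Then $X_1[t-1]$ and $X=X_1[t]$ are independent and uniform in the aligned table. Let every other variable be the indicator of one of the times $1,\dots,N$, with each of these times used at least once.

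The columns in $V$ identify the row, so $I(X;V)=H(X)=B=\ln k$. Each indicator has entropy at most $(1+\ln N)/N$. Since $I(X;X_1[t-1])=0$, the chain rule gives

$$I(X;P)\le p(1+\ln N)/N\qquad\text{whenever }|P|\le p.$$

By (4), all such sets satisfy $s(P)>u(p)$. None of the first $p$ stopping tests succeeds, so all $\binom np$ sets of size $p$ are scored. Finally, $p>\log_k(cN)$. ∎

### Small samples

The experiments in [1] use $\alpha=0.999$ and $\alpha=0.9999$. At such levels, the large-sample condition can be replaced by $N\ge k$.

This refinement uses the quantile–mean inequality that Theorem 2 avoids. The inequality follows from a monotonicity theorem of Chojnacki [10]; see also Pinelis [11]. We prove it directly by a classical argument from reliability theory [12].

**Proposition 2.** *Let $0.683\le\alpha<1$, $N\ge k$ and $nd\ge k$. Put $q=\lfloor\log_kN\rfloor$ if $k\ge4$, and $q=\lceil\log_kN\rceil$ if $k=2,3$. Then Algorithm 1 takes time $O((nd)^q)$, with a constant depending only on $k$.*

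*Proof.* Let $Z\sim\chi^2_l$ have density $f$ and survival function $S$. For $l\ge2$, the ratio

$$\frac{S(x)}{f(x)}=\int_0^\infty(1+y/x)^{l/2-1}e^{-y/2}\,dy$$

is nonincreasing in $x>0$, so $\ln S$ is concave. As $S(Z)$ is uniform on $(0,1)$, Jensen's inequality gives $\ln S(l)\ge\mathbb E\ln S(Z)=-1$. Thus $\Pr(Z\le l)\le1-1/e<\alpha$. For $l=1$, we have $\Pr(Z\le1)=0.6826\ldots<\alpha$. Hence $\chi_{\alpha,l}\ge l$ for every $l\ge1$.

If sets of size $p$ are scored, it follows that

$$(k-1)(k^p-1)\le u(p)<s(\emptyset)\le2N\ln k,$$

so $k^p<\theta N+1$. For $k\ge4$, this gives $k^p\le N$, because both sides are integers and $\theta<1$. For $k=2,3$, it gives $k^p<kN$, because $N\ge2$. In either case $p\le q$. Since $q\ge1$ and $N<k^{q+1}$, the count (3) applies with $c=1$. ∎

## Conclusion

For variables with a common number $k$ of states, the analysis of GlobalMIT⁺ rests on one comparison. The empty parent set scores at most $2N\ln k$, while by the law of large numbers the penalty for $p$ parents is asymptotic to $(k-1)k^p$. For large samples, this bounds the search depth by $\lceil\log_kN\rceil$ at every fixed significance level, and by $\lfloor\log_kN\rfloor$ when $k\ge4$.
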